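\documentclass[oneside,reqno]{amsart}

\usepackage{amsmath,amssymb,bm}
\usepackage[round]{natbib}
\usepackage[margin=3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\Var}{\operatorname{Var}}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\tr}{tr}
\newcommand{\e}{\varepsilon}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\m}{\bm{m}}
\newcommand{\mx}{\bm{\mu}}
\newcommand{\X}{\bm{X}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\W}{\bm{W}}
\newcommand{\Th}{\bm{\Theta}}
\newcommand{\Sig}{\bm{\Sigma}}
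\newcommand{\Del}{\bm{\Delta}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\xiM}{\xi_{\alpha}^{\mathrm{M}}}

\numberwithin{equation}{section}

\begin{document}

\title[Subsampling Beyond Elliptical Covariates]{Sharp $D$-Efficiency of Mahalanobis Distance Subsampling Beyond Elliptical Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When only a proportion $\alpha$ of a massive data set can be used in a linear regression on $d$ covariates, a simple strategy is to keep the units with the largest Mahalanobis distance from the mean.
Glemser and Schwabe proved that this rule is $D$-optimal for elliptically distributed covariates.
We determine all continuous distributions for which it is $D$-optimal at every $\alpha$.
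We then show that the ellipsoid may be replaced by an arbitrary centered convex body at a loss in efficiency of at most $C\ln^{2}(e/\alpha)/d$, where $C$ is an absolute constant.
The same bound holds for all log-concave distributions and their scale mixtures.
We find the exact order of the worst-case loss jointly in $d$ and in small $\alpha$.
In particular, the rule is asymptotically optimal, uniformly over these distributions, if and only if $\ln(1/\alpha)=o(\sqrt{d})$.
For subsamples of fixed size, we bound the loss relative to the best subset of the data, both for known and for estimated mean and covariance matrix.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Covariates are often recorded for many more units than can be measured or processed, and a subsample has to be chosen before a regression model is fitted.
The choice may be random, as in the leverage sampling studied by \citet{ma2015}, or deterministic, as in the IBOSS method of \citet{wang2019}.
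Deterministic selection of the units with the highest leverage is considered by \citet{yu2022} and examined in simulations by \citet{chasiotis2023}.
Finding an exactly $D$-optimal subset is NP-hard, see \citet{yang2026}.
These authors give an iterative algorithm for nearly optimal subdata, together with efficiency bounds that are computed from the data at hand.
Approximation guarantees for exchange algorithms are proved by \citet{lau2022}.

Explicit rules which need no iteration come from the theory of designs with bounded density, which goes back to \citet{wynn1977} and \citet{fedorov1989}; see also \citet{sahm2001} and \citet{pronzato2021}.
Following the work of \citet{reuter2023} on one covariate, \citet{glemser2023} show that a $D$-optimal subsampling design for multiple linear regression accepts the units outside an ellipsoid.
In general, this ellipsoid is only given implicitly.
Their main result identifies it for elliptical distributions, where the optimal design accepts the units with the largest Mahalanobis distance from the mean.
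A related result for elliptical data streams is due to \citet{xie2023}.
Ellipticity is a strong requirement. It excludes skewed covariates, and it excludes independent covariates unless they are normal.
We are not aware of an earlier a priori efficiency bound for the Mahalanobis rule that covers such distributions.

In the present work, we extend the theorem of \citet{glemser2023} in three steps.
First, we replace ellipticity by a condition which is necessary as well as sufficient.
Second, and this is our main result, we drop symmetry altogether.
If the contours of the density are dilates of any convex body about its centroid, or if the distribution is a scale mixture of a log-concave one, then the rule has efficiency $1-O(1/d)$ at every fixed subsampling proportion.
The bound does not depend on the body or on the tails, and we determine its sharp dependence on the proportion.
Third, we compare the subsample that is actually drawn with the best subset of the same size.

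The upper bounds on the loss rest on two recent theorems from convex geometry, which we use as they stand.
These are the solution of the slicing problem by \citet{klartag2025} and the solution of the Kannan--Lov\'asz--Simonovits (KLS) conjecture by \citet{bizeul2026}, who build on a criterion of Song and Zhang; see also \citet{bala2026}.
From them we deduce that reweighting a log-concave distribution changes its second moment matrix by an amount which, in Stein's loss, does not depend on the dimension.
The general idea that moments are stable under conditioning is known in robust statistics as resilience \citep{steinhardt2018}.

Section~\ref{sec:model} fixes the model.
Section~\ref{sec:design} contains the results on continuous subsampling designs, and Section~\ref{sec:fixed} those on subsamples of fixed size.
Limitations are discussed in Section~\ref{sec:discussion}.
All proofs are collected in the Appendix.

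\section{Model Specification}
\label{sec:model}

The responses follow the model
\[
Y_{i}=\f(\X_{i})^{\top}\bm{\beta}+\e_{i},\qquad \f(\x)=(1,\x^{\top})^{\top},\qquad i=1,\ldots,n,
\]
with centered, uncorrelated errors of equal variance that are independent of the covariates.
The $\X_{i}$ are independent copies of a random vector $\X$ in $\R^{d}$, and $d\geq2$ throughout.
We assume that $\X$ has a density $f_{\X}$ and finite second moments, with mean $\mx$ and covariance matrix $\Sig$.
The (squared) Mahalanobis distance is
\[
Q(\x)=(\x-\mx)^{\top}\Sig^{-1}(\x-\mx),
\]
and $q_{1-\alpha}$ denotes the $(1-\alpha)$-quantile of $Q(\X)$.

We write $|\cdot|$ for the Euclidean norm.
The letters $c$ and $C$ stand for positive absolute constants whose values may change from one occurrence to the next.

\section{Continuous Subsampling Design}
\label{sec:design}

A subsampling design of proportion $\alpha\in(0,1)$ is a measure $\xi$ of mass $\alpha$ with a density $f_{\xi}\leq f_{\X}$.
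Its information matrix is $\M(\xi)=\int\f\f^{\top}\diff\xi$, and $\xi$ is $D$-optimal if it maximizes $\det\M(\xi)$.
Let $\m(\xi)$ and $\V(\xi)$ be the mean and the covariance matrix of the probability measure $\xi/\alpha$.
Then $\det\M(\xi)=\alpha^{d+1}\det\V(\xi)$.
As in \citet{glemser2023}, we use the $D$-efficiency for the slopes,
\[
\eff(\xi)=\left(\frac{\det\V(\xi)}{\sup_{\xi'}\det\V(\xi')}\right)^{1/d},
\]
where $\xi'$ ranges over all subsampling designs of proportion $\alpha$.
The $D$-efficiency for the full parameter vector equals $\eff(\xi)^{d/(d+1)}$.

Our object of study is the \emph{Mahalanobis design} $\xiM$, which has density
\[
f_{\xiM}(\x)=f_{\X}(\x)\,\1\{Q(\x)\geq q_{1-\alpha}\}.
\]
Its efficiency is unchanged by nonsingular affine transformations of the covariates.

\subsection{Exact Optimality}

By Theorem~3.6 of \citet{glemser2023}, $\xiM$ is $D$-optimal for all $\alpha$ when $\X$ is elliptical.
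The next theorem describes the full range of this conclusion.

\begin{theorem}
\label{thm:exact}
Let $\tilde{\X}=\Sig^{-1/2}(\X-\mx)$.
The design $\xiM$ is $D$-optimal for every $\alpha\in(0,1)$ if and only if, almost surely,
\begin{equation}
\label{eq:condition}
\E\big[\tilde{\X}\;\big|\;|\tilde{\X}|\big]=\mathbf{0}
\qquad\text{and}\qquad
\E\big[\tilde{\X}\tilde{\X}^{\top}\;\big|\;|\tilde{\X}|\big]=\frac{|\tilde{\X}|^{2}}{d}\,\Id .
\end{equation}
In this case, $\xiM$ is the only $D$-optimal subsampling design.
\end{theorem}

\begin{example}[irreducible symmetry]
Suppose that the distribution of $\tilde{\X}$ is invariant under a group of orthogonal matrices that acts irreducibly on $\R^{d}$.
Such a group fixes no nonzero vector, and the only symmetric matrices commuting with it are the multiples of $\Id$.
Hence \eqref{eq:condition} holds.
This covers all affine images of independent, identically and symmetrically distributed covariates, and the uniform distribution on any simplex.
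\end{example}

Without any assumption on the distribution, no positive efficiency can be guaranteed.

\begin{example}[two clusters]
\label{ex:clusters}
Let $d$ be even and $\alpha<1/2$.
With probability $\alpha$, draw a point uniformly from the sphere of squared radius $d/(2\alpha)$ in the span of the first $d/2$ coordinates.
Otherwise, draw it from the sphere of squared radius $d/(2(1-\alpha))$ in the span of the remaining coordinates.
Add independent $\mathcal{N}_{d}(\mathbf{0},\sigma^{2}\Id)$ noise, so that $\Sig=(1+\sigma^{2})\Id$.
As $\sigma\to0$, the Mahalanobis design concentrates on the first sphere and $\det\V(\xiM)\to0$.
Comparison with uniform random subsampling shows that $\eff(\xiM)\to0$.
\end{example}

\subsection{Covariates Without Symmetry}

We consider two types of distributions, both with finite second moments.
\begin{itemize}
\item[(A)] \emph{Log-concave scale mixtures.}
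Here $\X=\mx+R\Z$, where $\Z$ has a log-concave density and mean zero, and $R>0$ is an arbitrary random variable independent of $\Z$.
\item[(B)] \emph{Convex contours.}
Here $f_{\X}(\x)=f_{0}(\Vert\x-\mx\Vert_{K})$ for an arbitrary measurable function $f_{0}$, where $K$ is a convex body with centroid $\mathbf{0}$ and $\Vert\x\Vert_{K}=\inf\{s>0:\x\in sK\}$.
\end{itemize}
The elliptical distributions are the members of (B) for which $K$ is an ellipsoid.
In general, $K$ need not be symmetric or smooth.
For constant $R$, type (A) consists of all log-concave distributions, for example those of independent normal, exponential and logistic covariates in any combination, restricted to any convex region.
A random $R$ allows for heavy tails.
Type (B) is a subclass of the $v$-spherical distributions of \citet{fernandez1995}, and scale models like (A) are used in random matrix theory by \citet{elkaroui2009}.

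Put
\[
L=\ln\frac{e}{\alpha}
\qquad\text{and}\qquad
\gamma(d,\alpha)=\ln\Big(1+\frac{L^{2}}{d}\Big)+\frac{L}{d}.
\]

\begin{theorem}
\label{thm:main}
There are absolute constants $c,C,\alpha_{0}>0$ such that the following holds for every $d\geq2$.
\begin{itemize}
\item[(i)] For every distribution of type \textup{(A)} or \textup{(B)} and every $\alpha\in(0,1)$,
\[
\eff(\xiM)\geq\exp\big(-C\gamma(d,\alpha)\big)\geq1-2C\,\frac{\ln^{2}(e/\alpha)}{d}.
\]
\item[(ii)] For every $\alpha\leq\alpha_{0}$, there is a log-concave distribution on $\R^{d}$ for which
\[
\eff(\xiM)\leq\exp\big(-c\gamma(d,\alpha)\big).
\]
\end{itemize}
\end{theorem}

The two parts together tell how small the subsampling proportion may become before the shape of the distribution matters.

\begin{corollary}
\label{cor:threshold}
Let $d\to\infty$ and $\alpha=\alpha_{d}$.
The infimum of $\eff(\xiM)$ over all distributions of type \textup{(A)} or \textup{(B)} tends to one if and only if $\ln(1/\alpha_{d})=o(\sqrt{d})$.
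The same is true for the infimum over all log-concave distributions.
\end{corollary}

\begin{example}[uniform random subsampling]
Let $\alpha$ be fixed.
By Theorem~\ref{thm:exact}, uniform random subsampling has efficiency $d/\E[Q(\X)\mid Q(\X)\geq q_{1-\alpha}]$ for elliptical covariates.
For normal covariates, its loss is therefore of order $d^{-1/2}$.
Now let $\Z$ be standard normal, and let $R=1$ with probability $\alpha$ and $R=\sigma$ otherwise.
As $\sigma\to0$, the efficiency of uniform random subsampling tends to $\alpha$, whatever the dimension.
In contrast, the loss of $\xiM$ is $O(1/d)$ uniformly over both types.
\end{example}

\section{Subsampling with Fixed Sample Size}
\label{sec:fixed}

Now let exactly $k$ units be selected, where $d<k<n$, and put $\alpha=k/n$.
For a set $J$ of $k$ indices, let $\m_{J}$ and $\V_{J}$ be the empirical mean and covariance matrix (with divisor $k$) of the $\X_{i}$, $i\in J$.
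The observed information matrix of $J$ has determinant $k^{d+1}\det\V_{J}$.
We measure $J$ against the best subset of the same data,
\[
\eff(J)=\left(\frac{\det\V_{J}}{\max_{|J'|=k}\det\V_{J'}}\right)^{1/d}.
\]
Let $\hat{J}$ consist of the $k$ units with the largest values of
\[
Q_{i}=(\X_{i}-\hat{\mx})^{\top}\hat{\Sig}^{-1}(\X_{i}-\hat{\mx}).
\]
We treat two versions of this rule, each with its own moment parameter $\tau\geq1$.
\begin{itemize}
\item \emph{Known moments.}
Here $\hat{\mx}=\mx$ and $\hat{\Sig}=\Sig$, which is Algorithm~2 of \citet{glemser2023}.
We put $\tau=d^{-2}\E[Q(\X)^{2}\mid Q(\X)\geq q_{1-\alpha}]$.
\item \emph{Estimated moments.}
Here $\hat{\mx}$ and $\hat{\Sig}$ are the empirical mean and covariance matrix (with divisor $n$) of the full data, so that $\hat{J}$ contains the units of highest leverage.
We use the larger value $\tau=d^{-2}\E[Q(\X)^{2}]/\alpha$.
\end{itemize}

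\begin{theorem}
\label{thm:finite}
Let the distribution be of type \textup{(A)} with $\tau<\infty$, and put $\Lambda=\ln(e\tau n/k)$.
For both versions of the rule,
\[
\E\big[1-\eff(\hat{J})\big]\leq C\left(\frac{\Lambda^{2}}{d}+\frac{\tau\Lambda d}{k}\right).
\]
\end{theorem}

In both versions, $\tau\leq C\alpha^{-1}\E[R^{4}]/\E[R^{2}]^{2}$ by \eqref{eq:moments} below.
For a fixed proportion and a fixed distribution of $R$ with finite fourth moment, the expected loss is thus $O(1/d+d/k)$, uniformly in the distribution of $\Z$.
For log-concave covariates, no parameter of the distribution remains.

\begin{corollary}
\label{cor:finite}
For log-concave covariates and $L=\ln(en/k)$,
\[
\E\big[1-\eff(\hat{J})\big]\leq
\begin{cases}
C\,(L^{2}/d+Ld/k)&\text{for known moments,}\\
C\,(L^{2}/d+Ldn/k^{2})&\text{for estimated moments.}
\end{cases}
\]
\end{corollary}

With known moments, the rule is therefore asymptotically as good as the best of all $\binom{n}{k}$ subsets whenever $\ln(en/k)=o(\min\{\sqrt{d},k/d\})$.

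\section{Discussion}
\label{sec:discussion}

Exact optimality of the Mahalanobis rule at all proportions requires the balance condition \eqref{eq:condition}.
When there are many covariates, convexity alone is enough for near optimality.
The user needs the mean and the covariance matrix, but neither the shape of the contours nor the tails.
The guarantee ends when $\ln(1/\alpha)$ reaches the order $\sqrt{d}$.
The proof of Theorem~\ref{thm:main}(ii) shows why: one covariate with a slightly heavier tail can dominate the selection, although it would be better to enlarge the spread of all the others.

We have not computed the absolute constants, so the theorems give rates and no numerical guarantee for a particular small $d$.
The KLS theorem is at present available as a preprint.
If the earlier bound $C\ln d$ of \citet{klartag2023} on the Poincar\'e constant is used instead, the same proof yields Theorem~\ref{thm:main}(i) with $C\ln d$ in place of $C$.

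We do not claim that the second term in Theorem~\ref{thm:finite} is sharp.
That theorem covers type (B) when $f_{0}$ is nonincreasing, since the distribution is then a scale mixture of the uniform distribution on $K$.
We have not proved it for general $f_{0}$.

\appendix

\section{Technical Details}

We write $\Vert\cdot\Vert_{p}$ for the $L^{p}$-norm of a random variable, and $\Vert\cdot\Vert_{F}$ and $\Vert\cdot\Vert_{\mathrm{op}}$ for the Frobenius and the operator norm of a matrix.
The event of selection under $\xiM$ is $A=\{Q(\X)\geq q_{1-\alpha}\}$.

\begin{lemma}
\label{lem:trace}
Let $\mx=\mathbf{0}$, let $\Sig$ be a multiple of $\Id$, and put $\T_{\alpha}=\E[\X\X^{\top}\mid A]$.
Every subsampling design $\xi$ of proportion $\alpha$ satisfies $\det\V(\xi)\leq(\tr\T_{\alpha}/d)^{d}$, with strict inequality if $\xi\neq\xiM$.
\end{lemma}

\begin{proof}
We have $A=\{|\X|\geq r\}$ for some $r$.
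The function $(|\x|^{2}-r^{2})(f_{\xiM}(\x)-f_{\xi}(\x))$ is nonnegative, and both designs have the same mass.
Hence $\int|\x|^{2}\diff\xi\leq\alpha\tr\T_{\alpha}$, with equality only for $\xi=\xiM$.
By the inequality of arithmetic and geometric means,
$d(\det\V(\xi))^{1/d}\leq\tr\V(\xi)\leq\alpha^{-1}\int|\x|^{2}\diff\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We may assume $\X=\tilde{\X}$.
Under \eqref{eq:condition}, $\V(\xiM)=\T_{\alpha}$ is a multiple of $\Id$.
Lemma~\ref{lem:trace} then gives optimality and uniqueness.

Conversely, let $\xiM$ be $D$-optimal for all $\alpha$.
By Theorem~3.1 of \citet{glemser2023}, a $D$-optimal design $\xi$ has density $f_{\X}\1\{\psi\geq s\}$ for some $s$, where
$\psi(\x)=(\x-\m(\xi))^{\top}\V(\xi)^{-1}(\x-\m(\xi))$.
Let $\mathcal{X}$ be the set of points at which $\{f_{\X}>0\}$ has Lebesgue density one, so that $\Prob(\X\in\mathcal{X})=1$.
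Put $a(r)=\Prob(|\X|\geq r)$.
Call $r$ regular if $0<a(r)<1$ and the sphere $\{|\x|=r\}$ meets $\mathcal{X}$ in a set of positive surface measure.
Integration in polar coordinates shows that $|\X|$ is regular almost surely.

Fix a regular $r$, and take $\alpha=a(r)$ and $\xi=\xiM$.
Let $\x\in\mathcal{X}$ with $|\x|=r$.
Every neighborhood of $\x$ has positive probability both inside and outside the sphere.
Almost surely, $\psi<s$ inside and $\psi\geq s$ outside, so $\psi(\x)=s$ by continuity.
The polynomial $\psi-s$ thus vanishes on a subset of the sphere of positive surface measure.
For $d\geq2$, the sphere is a connected analytic manifold, and $\psi-s$ vanishes on all of it.
Comparing $\x$ with $-\x$ gives $\m(\xi)=\mathbf{0}$, and then $\V(\xi)$ must be a multiple of $\Id$.

Consequently, $\E[g(\X)\1\{|\X|\geq r\}]=\mathbf{0}$ for every regular $r$, both for $g(\x)=\x$ and for $g(\x)=\x\x^{\top}-|\x|^{2}\Id/d$.
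Since $g(\X)$ is integrable, this expectation is a continuous function of $a(r)$.
Since $a(|\X|)$ is uniformly distributed, the values $a(r)$ at regular $r$ are dense in $[0,1]$.
So the expectation vanishes for all $r$, which is \eqref{eq:condition}.
\end{proof}

A random vector is isotropic if it has mean $\mathbf{0}$ and covariance matrix $\Id$.
Let $\Z$ be isotropic and log-concave in $\R^{d}$.
Its orthogonal projections are again isotropic and log-concave.
We use the following known results, which hold in every dimension $d\geq1$.
\begin{itemize}
\item[(F1)] $\Var h(\Z)\leq C\E|\nabla h(\Z)|^{2}$ for every locally Lipschitz $h$ with $\E h(\Z)^{2}<\infty$ \citep[Theorem~1.1]{bizeul2026}.
\item[(F2)] The density of $\Z$ is at most $C^{d}$. This is the slicing theorem of \citet{klartag2025} in its equivalent form for log-concave densities \citep[see][Chapter~2]{brazitikos2014}.
\item[(F3)] For $|\bv|=1$, the density of $\bv^{\top}\Z$ at $s$ is at most $Ce^{-c|s|}$. This is a standard property of log-concave densities on the line.
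\item[(F4)] If $\Z$ is uniform on a convex body $K$, then $\{|\x|\leq1\}\subset K\subset\{|\x|\leq d+1\}$ \citep[Theorem~4.1]{kannan1995}.
\end{itemize}

We recall a well-known consequence of (F1), which is applied to polynomials in the same way by \citet{adamczak2015}.
Let $h$ be locally Lipschitz with a gradient of polynomial growth.
For $p=2,4,8,\ldots$,
\begin{equation}
\label{eq:lp}
\Vert h(\Z)-\E h(\Z)\Vert_{p}\leq Cp\,\big\Vert|\nabla h(\Z)|\big\Vert_{p}.
\end{equation}
Indeed, let $\E h(\Z)=0$ and $p\geq4$.
Applying (F1) to $|h|^{p/2}$ and using H\"older's inequality gives
$\Vert h\Vert_{p}^{p}\leq\Vert h\Vert_{p/2}^{p}+Cp^{2}\Vert h\Vert_{p}^{p-2}\Vert\nabla h\Vert_{p}^{2}$.
Hence $\Vert h\Vert_{p}^{2}\leq\Vert h\Vert_{p/2}^{2}+Cp^{2}\Vert\nabla h\Vert_{p}^{2}$, and \eqref{eq:lp} follows by iteration.
Taking $h(\z)=|\bA\z|$ for a matrix $\bA$, we obtain
\begin{equation}
\label{eq:moments}
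\big\Vert|\bA\Z|\big\Vert_{p}\leq\Vert\bA\Vert_{F}+Cp\Vert\bA\Vert_{\mathrm{op}},
\qquad\text{and in particular}\qquad
\E|\Z|^{4}\leq Cd^{2}.
\end{equation}

For a positive definite matrix $\T$ with eigenvalues $\lambda_{1}\leq\dots\leq\lambda_{d}$, define Stein's loss and a companion quantity by
\[
\ell(\T)=\sum_{i=1}^{d}(\lambda_{i}-1-\ln\lambda_{i}),
\qquad
H(\T)=\sum_{i=1}^{d}\chi(\lambda_{i}),
\qquad
\chi(\lambda)=\min\{(\lambda-1)^{2},|\lambda-1|\}.
\]
We have $\lambda-1-\ln\lambda\leq(\lambda-1)^{2}/\lambda$, and this is at most $\chi(\lambda)/\eta$ if $\lambda\geq\eta$ and $0<\eta\leq1$.
Also $\lambda-1-\ln\lambda\geq\lambda/2-\ln2$.
Therefore, for $0<\eta\leq1$,
\begin{equation}
\label{eq:stein}
\ell(\T)\leq\frac{H(\T)}{\eta}+\sum_{i:\,\lambda_{i}<\eta}\ln\frac{1}{\lambda_{i}}
\qquad\text{and}\qquad
\tr\T\leq2d+2\ell(\T).
\end{equation}

The next lemma is the central estimate.

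\begin{lemma}
\label{lem:reweight}
Let $\Z$ be isotropic and log-concave in $\R^{d}$.
Let $G\geq0$ be a random variable on the same probability space with $\E G=1$ and $\Vert G\Vert_{4/3}\leq e^{b}$, where $b\geq1$.
Then $\T=\E[G\Z\Z^{\top}]$ satisfies
\begin{itemize}
\item[(i)] $\sum_{i=1}^{j}\ln(1/\lambda_{i})\leq C_{1}j+8b$ for $j=1,\ldots,d$, with an absolute constant $C_{1}$;
\item[(ii)] $H(\T)\leq Cb^{2}$ and $\ell(\T)\leq Cb^{2}$.
\end{itemize}
\end{lemma}

\begin{proof}
The matrix $\T$ is positive definite because $\Z$ has a density.
After a rotation, it is diagonal with entries $\lambda_{1},\ldots,\lambda_{d}$.

(i) Let $\mathcal{E}$ be the event $\sum_{i\leq j}Z_{i}^{2}/\lambda_{i}\leq2j$.
By the inequalities of Markov and H\"older,
$1/2\leq\E[G\1_{\mathcal{E}}]\leq e^{b}\Prob(\mathcal{E})^{1/4}$.
The corresponding ellipsoid in $\R^{j}$ has volume at most $(4\pi e)^{j/2}\prod_{i\leq j}\lambda_{i}^{1/2}$.
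By (F2) for $(Z_{1},\ldots,Z_{j})$, we get $\Prob(\mathcal{E})\leq C^{j}\prod_{i\leq j}\lambda_{i}^{1/2}$.
Taking logarithms proves (i).

(ii) Let $p$ be the power of two with $4b\leq p<8b$, and let $p'$ be its conjugate exponent.
Interpolation between $L^{1}$ and $L^{4/3}$ gives $\Vert G\Vert_{p'}\leq\Vert G\Vert_{4/3}^{4/p}\leq e$.
Let $\bA$ be diagonal with entries $\min\{\lambda_{i}-1,1\}$.
Then
\[
\Vert\bA\Vert_{\mathrm{op}}\leq1
\qquad\text{and}\qquad
\Vert\bA\Vert_{F}^{2}\leq H(\T)=\tr\big(\bA(\T-\Id)\big).
\]
By \eqref{eq:lp} and \eqref{eq:moments},
\[
H(\T)=\E\big[G(\Z^{\top}\bA\Z-\tr\bA)\big]
\leq e\,\Vert\Z^{\top}\bA\Z-\tr\bA\Vert_{p}
\leq Cp\big\Vert|\bA\Z|\big\Vert_{p}
\leq Cb\sqrt{H(\T)}+Cb^{2}.
\]
Thus $H(\T)\leq Cb^{2}$.
At most $4H(\T)$ eigenvalues are smaller than $1/2$.
So (i) and \eqref{eq:stein} with $\eta=1/2$ yield $\ell(\T)\leq(2+4C_{1})H(\T)+8b\leq Cb^{2}$.
\end{proof}

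We now put both types of distributions in a common form, with $\mx=\mathbf{0}$.
For type (A), set $\Th=\Z$.
For type (B), set $R=\Vert\X\Vert_{K}$ and $\Th=\X/R$.
By polar integration, $R$ and $\Th$ are independent, and the direction $\Th/|\Th|$ has a density on the unit sphere proportional to $\rho^{d}$, where $\rho=1/\Vert\cdot\Vert_{K}$ is the radial function of $K$.
If $U$ is uniform on $[0,1]$ and independent of $\X$, then $\Z=U^{1/d}\Th$ is uniform on $K$.
In particular, $\Z$ is log-concave, and $\Z$, $\Th$ and $\X$ have mean zero.
For either type, a linear transformation of $\X$ lets us assume that
\begin{equation}
\label{eq:standard}
\X=R\Th,\qquad\E R^{2}=1,\qquad\Z\text{ is isotropic}.
\end{equation}
Then $\Sig=\Id$ for type (A), and $\Sig=(1+2/d)\Id$ for type (B).
In both cases, $A=\{R|\Th|\geq r\}$ for some $r$.

Because the model has an intercept, we must rule out that the selected units lie close to an affine hyperplane.

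\begin{lemma}
\label{lem:intercept}
Under \eqref{eq:standard}, $\delta:=\min_{\bu}\E[(1-\bu^{\top}\X)^{2}\mid A]\geq c\alpha^{20}$.
\end{lemma}

\begin{proof}
Fix $\bu\neq\mathbf{0}$.
By (F3), the density of $\bv^{\top}\Z$ on $[1/2,3/2]$ is bounded by an absolute constant for every $\bv\neq\mathbf{0}$, whatever its length.
Hence
\[
\Prob(|1-\bv^{\top}\Z|\leq\e)\leq C_{2}\e\qquad\text{for all }\e>0.
\]
For type (A), we condition on $R$ and take $\e=\alpha/(2C_{2})$.
Then $\Prob(|1-\bu^{\top}\X|\leq\e)\leq\alpha/2$, so $\delta\geq\e^{2}/2$.

For type (B), the event $U^{1/d}\geq1-1/d$ has probability at least $1/2$.
On this event, $|1-\bv^{\top}\Th|\leq\e$ implies $|1-\bv^{\top}\Z|\leq\e+1/d$.
So $\Prob(|1-\bu^{\top}\X|\leq\e)\leq2C_{2}(\e+1/d)$.
If $d\geq8C_{2}/\alpha$, we conclude as before with $\e=\alpha/(8C_{2})$.
For $d<8C_{2}/\alpha$, it suffices to prove
\begin{equation}
\label{eq:crude}
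\E[(1-\bu^{\top}\X)^{2}\1_{A}]\geq c\,\alpha^{7}d^{-14}.
\end{equation}

Write the direction of $\Th$ as $\cos\phi\,\bu/|\bu|+\sin\phi\,\bm{\omega}$, with $\phi\in[0,\pi]$ and a unit vector $\bm{\omega}\perp\bu$.
We condition on $(R,\bm{\omega})$ and regard $\rho$ as a function of $\phi$.
The conditional density $g$ of $\phi$ is proportional to $\rho(\phi)^{d}\sin^{d-2}\phi$.
By (F4), $\Vert\cdot\Vert_{K}$ is $1$-Lipschitz and at least $1/(d+1)$ on the unit sphere, so $\ln\rho$ is $(d+1)$-Lipschitz.
Since $\sin(\phi+s)\geq\sin\phi\cos s$ in the following range, we obtain
\begin{equation}
\label{eq:shift}
g(\phi+s)\geq c\,g(\phi)\qquad\text{for }0\leq\phi\leq\pi/2,\quad0\leq s\leq d^{-2}.
\end{equation}
Integration over $s$ shows that $g\leq Cd^{2}$ on $[0,\pi/2]$.

Let $a$ be the conditional probability of $A=\{\rho(\phi)\geq r/R\}$, and suppose $a>0$.
Put $\e=c_{2}a^{2}d^{-4}$ with a small absolute constant $c_{2}\leq1$.
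Split $\{\phi:\rho(\phi)\geq r/R\}$ into the set $F$ on which $\big|1-R|\bu|\rho(\phi)\cos\phi\big|\leq\e$, and the remainder $F'$.
We claim that
\begin{equation}
\label{eq:remainder}
\int_{F'}g\geq c\,a^{3}d^{-6}.
\end{equation}
This is clear if $\int_{F}g<a/2$, so assume the contrary.
The set $F$ is a compact subset of $[0,\pi/2)$.
Let $\phi_{1}=\max F$ and $h=\phi_{1}-\min F$.
The bound on $g$ gives $h\geq ca/d^{2}$, so that $\e\leq h^{2}/12$ if $c_{2}$ is small enough.
For $\phi\in F$,
\[
\frac{\rho(\phi_{1})}{\rho(\phi)}
\geq\frac{1-\e}{1+\e}\cdot\frac{\cos\phi}{\cos\phi_{1}}
\geq\frac{e^{-3\e}}{\cos(\phi_{1}-\phi)}
\geq\exp\Big(\frac{(\phi_{1}-\phi)^{2}}{2}-3\e\Big).
\]
This has two consequences.
First, $g(\phi_{1})\geq e^{-3\e d}\max_{F}g\geq ca$.
Second, the choice $\phi=\min F$ gives $\rho(\phi_{1})\geq e^{h^{2}/4}r/R$.
By the Lipschitz bound and the maximality of $\phi_{1}$, the interval $(\phi_{1},\phi_{1}+h^{2}/(4d^{2})]$ is contained in $F'$.
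On this interval $g\geq ca$ by \eqref{eq:shift}, and \eqref{eq:remainder} follows.

Thus $\E[(1-\bu^{\top}\X)^{2}\1_{A}\mid R,\bm{\omega}]\geq\e^{2}\int_{F'}g\geq ca^{7}d^{-14}$.
As $\E a=\alpha$, Jensen's inequality gives \eqref{eq:crude}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(i)}]
Assume \eqref{eq:standard}.
Given $\Th$, both $R^{2}$ and $\1_{A}$ are nondecreasing in $R$ and hence nonnegatively correlated.
So $w=\E[R^{2}\1_{A}]\geq\alpha$.
The variable $G=\E[R^{2}\1_{A}\mid\Th]/w$ has mean one and is at most $1/\alpha$.
Lemma~\ref{lem:reweight} therefore applies to $\T=\E[G\Z\Z^{\top}]$ with $b=L$.

Both $\T$ and $\T_{\alpha}$ are positive multiples of $\E[G\Th\Th^{\top}]$.
For type (B), this uses the independence of $U$ and $\Th$.
Further, with $\m=\m(\xiM)$,
\[
\det\V(\xiM)=(1-\m^{\top}\T_{\alpha}^{-1}\m)\det\T_{\alpha}=\delta\det\T_{\alpha}.
\]
Lemmas~\ref{lem:trace} and~\ref{lem:intercept} now give
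\begin{equation}
\label{eq:loss}
-d\ln\eff(\xiM)\leq d\ln\frac{\tr\T}{d}-\ln\det\T+CL.
\end{equation}

If $L^{2}\leq d$, we use $d\ln(\tr\T/d)\leq\tr\T-d$.
The right-hand side of \eqref{eq:loss} is then at most $\ell(\T)+CL\leq CL^{2}\leq Cd\ln(1+L^{2}/d)$.

If $L^{2}>d$, then $\tr\T\leq CL^{2}$ by \eqref{eq:stein}, and $-\ln\det\T\leq C_{1}d+8L$ by Lemma~\ref{lem:reweight}(i).
The right-hand side of \eqref{eq:loss} is then at most $d\ln(CL^{2}/d)+C_{1}d+CL\leq Cd\,\gamma(d,\alpha)$.

The second inequality in (i) follows from $\gamma(d,\alpha)\leq2L^{2}/d$.
\end{proof}

The two terms of $\gamma(d,\alpha)$ are attained by different distributions.

\begin{lemma}
\label{lem:corner}
If the covariates are independent with density $2x$ on $[0,1]$, then $\eff(\xiM)\leq72\,\alpha^{1/(2d)}$.
\end{lemma}

\begin{proof}
Each covariate has mean $2/3$ and variance $1/18$.
The design $\xiM$ accepts the units with the smallest values of $S(\x)=\sum_{j}x_{j}(4/3-x_{j})$.
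For $\e=\alpha^{1/(2d)}$, the cube $[0,\e]^{d}$ has probability $\alpha$, and $S\leq4d\e/3$ on it.
So $|\x|^{2}\leq\sum_{j}x_{j}\leq3S(\x)\leq4d\e$ holds $\xiM$-almost everywhere, and $(\det\V(\xiM))^{1/d}\leq4\e$.
For uniform random subsampling, this quantity equals $1/18$.
\end{proof}

\begin{lemma}
\label{lem:spike}
There is an absolute constant $L_{0}$ such that, for $d\geq3$ and $L\geq L_{0}$, some log-concave distribution on $\R^{d}$ has $-\ln\eff(\xiM)\geq c\ln(1+L^{2}/d)$.
\end{lemma}

\begin{proof}
Let $\eta\in(0,1)$ be a small absolute constant, to be chosen below.
Put $m=\min\{d-1,\lfloor\eta L^{2}\rfloor\}$ and $l=d-1-m$, and take $L_{0}\geq4$ so large that $m\geq2$.
Let $\X=(X_{0},\W,\W')$ have three independent blocks:
\begin{itemize}
\item $X_{0}+1$ is standard exponential;
\item $\W\in\R^{m}$ has independent entries with density $e^{-\sqrt{2}|s|}/\sqrt{2}$;
\item $\W'$ is uniform on the centered ball of radius $\sqrt{l+2}$ in $\R^{l}$, and is omitted if $l=0$.
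\end{itemize}
This vector is isotropic and log-concave.

We first show that
\begin{equation}
\label{eq:laplace}
\E e^{\theta|\W|}\leq e^{C\sqrt{m}}\qquad\text{for }\theta=6/5.
\end{equation}
Let $h(s)=\sqrt{m+s^{2}}-\sqrt{m}\leq\min\{|s|,s^{2}/(2\sqrt{m})\}$.
The concave function $y\mapsto\sqrt{m+y}-\sqrt{m}$ is subadditive, so $|\W|\leq\sqrt{m}+\sum_{j}h(W_{j})$.
As $\theta<\sqrt{2}$,
\[
\E e^{\theta h(W_{1})}\leq1+\frac{\theta}{2\sqrt{m}}\E\big[W_{1}^{2}e^{\theta|W_{1}|}\big]\leq1+\frac{C}{\sqrt{m}},
\]
and \eqref{eq:laplace} follows by independence.

The variable $N=l+2-|\W'|^{2}$ is nonnegative with mean $2$, so $\Prob(N\leq4)\geq1/2$.
We can write $A=\{X_{0}^{2}+|\W|^{2}-N\geq s\}$ for some real $s$.
Put $r=\sqrt{\max\{s,0\}}$.
Then
\[
\alpha\geq\tfrac12\Prob(X_{0}\geq r+2)=\tfrac12e^{-r-3},
\qquad
\Prob(A\mid\W)\leq\Prob\big(|X_{0}|\geq r-|\W|\;\big|\;\W\big)\leq e^{1+|\W|-r}.
\]
Hence $\Prob(A\mid\W)/\alpha\leq Ce^{|\W|}$, and \eqref{eq:laplace} gives $\E[e^{|\W|/5}\mid A]\leq e^{C\sqrt{m}}$.
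Also $\E[e^{|X_{0}|/2}\mid A]\leq C/\alpha$.
If $S\geq0$ and $\E e^{S}\leq e^{b}$ with $b\geq1$, then $\Prob(S\geq b+y)\leq e^{-y}$ and so $\E S^{2}\leq5b^{2}$.
Therefore $\E[|\W|^{2}\mid A]\leq Cm$ and $\E[X_{0}^{2}\mid A]\leq CL^{2}$.
We apply Fischer's determinant inequality to the three blocks and bound each determinant in terms of the trace.
The last block contributes at most $(1+2/l)^{l}\leq e^{2}$, and we arrive at
\[
\det\V(\xiM)\leq C^{m}L^{2}.
\]

Compare this with the design $\xi$ that accepts a unit if $|\W|\geq y$, where $\Prob(|\W|\geq y)=\alpha$.
From $\alpha\geq\Prob(|W_{1}|\geq y)=e^{-\sqrt{2}y}$ we get $y\geq(L-1)/\sqrt{2}\geq L/2$.
By independence and symmetry, $\V(\xi)$ is diagonal.
Its $m$ entries belonging to $\W$ are at least $y^{2}/m$, and the others equal one.
Put $t=L^{2}/m\geq1/\eta$.
Since $\ln L^{2}=\ln t+\ln m\leq(m/2)\ln t+m$, we obtain
\[
-d\ln\eff(\xiM)\geq m\ln t-Cm-\ln L^{2}\geq\frac{m}{2}\ln t-Cm\geq\frac{m}{4}\ln(1+t)
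\]
if $\eta$ is small enough.
This choice is possible because $C$ does not depend on $\eta$.
If $m=d-1$, the right-hand side is at least $(d/8)\ln(1+L^{2}/d)$.
Otherwise $m\geq\eta L^{2}/2$, and it is at least $cL^{2}\geq cd\ln(1+L^{2}/d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(ii)}]
Choose $\alpha_{0}$ such that $L\geq\max\{L_{0},40\}$ for $\alpha\leq\alpha_{0}$.
The distribution in Lemma~\ref{lem:corner} is log-concave, and it has $-\ln\eff(\xiM)\geq L/(4d)$ whenever $L\geq20d$.
This settles $d=2$, where $\gamma(2,\alpha)\leq3L/2$.
If $d\geq3$ and $L\geq20d$, we take whichever of the distributions in Lemmas~\ref{lem:corner} and~\ref{lem:spike} has the lower efficiency.
If $d\geq3$ and $L<20d$, then $L/d\leq\min\{20,L^{2}/d\}\leq C\ln(1+L^{2}/d)$, and Lemma~\ref{lem:spike} suffices.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Sufficiency follows from Theorem~\ref{thm:main}(i).
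If $\ln(1/\alpha_{d})/\sqrt{d}$ stays bounded away from zero along a subsequence, then so does $\gamma(d,\alpha_{d})$.
Along this subsequence, eventually $\alpha_{d}\leq\alpha_{0}$, and Theorem~\ref{thm:main}(ii) applies.
\end{proof}

For Theorem~\ref{thm:finite} we need two results on empirical measures.
In both, $t\in(0,1)$.
\begin{itemize}
\item[(F5)] Let $\f_{1},\ldots,\f_{n}$ be independent and identically distributed in $\R^{p}$, with $\E\f_{1}\f_{1}^{\top}=\Id$ and $\E(\bv^{\top}\f_{1})^{4}\leq\kappa$ for all unit vectors $\bv$.
With probability at least $1-t$, the smallest eigenvalue of $n^{-1}\sum_{i}\f_{i}\f_{i}^{\top}$ is at least $1-C\sqrt{\kappa(p+\ln(2/t))/n}$ \citep{oliveira2016}.
\item[(F6)] Let $\mathcal{S}$ be a class of sets that cuts out at most $N$ different subsets from any $2n$ points.
With probability at least $1-t$, every $S\in\mathcal{S}$ contains at most $2n\Prob(\X\in S)+4\ln(4N/t)$ of the points $\X_{1},\ldots,\X_{n}$.
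This is a form of the relative Vapnik--Chervonenkis inequality \citep[see][Theorem~5.1]{boucheron2005}.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Assume \eqref{eq:standard}, so that $\X=R\Z$ is isotropic.
In both versions,
\begin{equation}
\label{eq:tau}
\E[|\X|^{4}\1_{A}]\leq\alpha\tau d^{2},\qquad\E|\X|^{4}\leq\tau d^{2},\qquad\E R^{4}\leq\tau.
\end{equation}
Put $t=\tau d/k$.
We may assume that $\Lambda^{2}/d+\Lambda t\leq c_{0}$ for a sufficiently small absolute constant $c_{0}$, since otherwise the claim is trivial.
In particular, $d\geq40$.
In Steps 1 and 2 we discard finitely many events, each of probability at most $Ct$.
Let $\Omega$ be the event that remains.

\emph{Step 1: approximation by a continuous design.}
Let $\hat{\T}=k^{-1}\sum_{i\in\hat{J}}\X_{i}\X_{i}^{\top}$.
We construct a data-dependent function $\varphi$ with $0\leq\varphi\leq4/\alpha$ such that
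\begin{equation}
\label{eq:decomp}
\hat{\T}=\bar{\T}+\Del,\qquad
\bar{\T}=\int\x\x^{\top}\varphi(\x)f_{\X}(\x)\diff\x,\qquad
\E\Vert\Del\Vert_{F}^{2}\leq16\,td.
\end{equation}

For known moments, let $\hat{r}$ be the $(k+1)$th largest of the $|\X_{i}|$, and let $\hat{a}$ be the mass of $\{|\x|>\hat{r}\}$ under $f_{\X}$.
Then $\hat{a}$ is the $(k+1)$th smallest of $n$ independent uniform variables, and
$\Prob(\hat{a}<\alpha/4)\leq\binom{n}{k}(\alpha/4)^{k}\leq(e/4)^{k}\leq Ct$.
We discard this event and set $\Del=\mathbf{0}$ on it.
Otherwise we take $\varphi(\x)=\1\{|\x|>\hat{r}\}/\hat{a}$.
Given $\hat{r}$, the selected points, listed in random order, are independent with density $\varphi f_{\X}$.
The conditional mean of $\Vert\Del\Vert_{F}^{2}$ is thus at most $k^{-1}\int|\x|^{4}\varphi f_{\X}$.
The function $\alpha\varphi f_{\X}/4$ is bounded by $f_{\X}$ and has integral less than $\alpha$.
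So $\int|\x|^{4}\varphi f_{\X}\leq4\alpha^{-1}\E[|\X|^{4}\1_{A}]\leq4\tau d^{2}$, as required.

For estimated moments, consider the compact convex set
\[
\mathcal{Z}=\Big\{\int\x\x^{\top}g(\x)f_{\X}(\x)\diff\x:\ 0\leq g\leq1\Big\}.
\]
Its support function is $\bA\mapsto\E(\X^{\top}\bA\X)_{+}$.
Let $\alpha\bar{\T}$ be the point of $\mathcal{Z}$ nearest to $\alpha\hat{\T}$, and let $\varphi=g/\alpha$ for a corresponding $g$.
Then
\[
\alpha\Vert\Del\Vert_{F}\leq\sup_{\Vert\bA\Vert_{F}\leq1}\Big(\frac1n\sum_{i=1}^{n}(\X_{i}^{\top}\bA\X_{i})_{+}-\E(\X^{\top}\bA\X)_{+}\Big).
\]
We apply symmetrization and the contraction inequality \citep[Lemma~6.3 and Theorem~4.12]{ledoux1991}, with independent random signs $\sigma_{i}$.
They bound the second moment of the supremum by
$16\E\Vert n^{-1}\sum_{i}\sigma_{i}\X_{i}\X_{i}^{\top}\Vert_{F}^{2}=16\E|\X|^{4}/n$.
In this version $\E|\X|^{4}=\alpha\tau d^{2}$, and \eqref{eq:decomp} follows.

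\emph{Step 2: a lower bound on the smallest eigenvalue.}
We may discard the event that one of the inequalities
\begin{equation}
\label{eq:good}
\Vert\Del\Vert_{F}^{2}\leq\frac{d}{400},\qquad
|\hat{\mx}|\leq1,\qquad
\hat{\Sig}\succeq\frac12\Id,\qquad
\frac1n\sum_{i=1}^{n}Q_{i}\geq\frac d2
\end{equation}
fails.
For the first two, this follows from Markov's inequality, as $\E|\hat{\mx}|^{2}\leq d/n$.
The third is trivial for known moments.
For estimated moments, we apply (F5) to the $\f(\X_{i})$, where $\kappa\leq C\tau$ by (F3) and \eqref{eq:tau}.
Since $\tau(d+1+\ln(2/t))/n\leq Ct\ln(2/t)$ is small, we get $n^{-1}\sum_{i}\f(\X_{i})\f(\X_{i})^{\top}\succeq\Id/2$.
The Schur complement $\hat{\Sig}$ inherits this bound.
The last inequality follows from Chebyshev's inequality for known moments, while for estimated moments the average equals $d$.

By \eqref{eq:good}, $Q_{i}\leq4|\X_{i}|^{2}+4$, and the average of the $Q_{i}$ over $\hat{J}$ is at least $d/2$.
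Therefore
\begin{equation}
\label{eq:tracelow}
\tr\hat{\T}\geq d/8-1\geq d/10.
\end{equation}
As $q_{1-\alpha}^{2}\leq\tau d^{2}$, the event $|\X|^{2}>40\tau d$ is contained in $A$.
By \eqref{eq:tau}, the sum $\sum_{i\leq n}|\X_{i}|^{2}\1\{|\X_{i}|^{2}>40\tau d\}$ has mean at most $kd/40$ and variance at most $k\tau d^{2}$.
We discard the event that it exceeds $kd/20$.
By \eqref{eq:tracelow}, the selected points with $d/40\leq|\X_{i}|^{2}\leq40\tau d$ then contribute at least $kd/40$ to $k\tr\hat{\T}$.
So there are at least $k'=k/(1600\tau)$ of them.

For $\e>0$, unit vectors $\bv$ and real $s$, consider the sets
\[
S_{\bv,s}=\{\x:\ |\bv^{\top}\x-s|\leq\e,\ |\x|^{2}\geq d/40\}.
\]
On $\{R<\e^{1/3}\}$ we apply Markov's inequality to $|\Z|^{2}$, and on $\{R\geq\e^{1/3}\}$ we apply (F3).
This gives $\Prob(\X\in S_{\bv,s})\leq C\e^{2/3}$.
Choose $\e=c(\alpha/\tau)^{3/2}$ so that $2n\Prob(\X\in S_{\bv,s})\leq k'/4$.
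Each $S_{\bv,s}$ is the intersection of two half-spaces with a fixed set.
By Sauer's lemma, (F6) holds with $N=(2en/(d+1))^{2(d+1)}$.
Since $n/d=\tau/(\alpha t)$,
\[
4\ln(4N/t)\leq Cd\big(\Lambda+\ln(1/t)\big)\leq Ck'\big(\Lambda t+t\ln(1/t)\big)\leq k'/4
\]
for small $c_{0}$.
After we discard the exceptional event of (F6), no $S_{\bv,s}$ contains more than $k'/2$ data points.
Hence $k^{-1}\sum_{i\in\hat{J}}(\bv^{\top}\X_{i}-s)^{2}\geq\e^{2}k'/(2k)$ for all $\bv$ and $s$, and
\begin{equation}
\label{eq:lmin}
\lambda_{\min}(\V_{\hat{J}})\geq e^{-C\Lambda}.
\end{equation}

This completes the definition of $\Omega$.
Put
\[
\Gamma=\Vert\Del\Vert_{F}^{2}+d|\hat{\mx}|^{2}+\Vert\hat{\Sig}-\Id\Vert_{F}^{2}.
\]
We have $\E\Vert n^{-1}\sum_{i}\X_{i}\X_{i}^{\top}-\Id\Vert_{F}^{2}\leq\tau d^{2}/n$, and $|\hat{\mx}|^{4}\leq|\hat{\mx}|^{2}$ on $\Omega$.
Together with \eqref{eq:decomp}, this shows that
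\begin{equation}
\label{eq:gamma}
\E[\Gamma\1_{\Omega}]\leq Ctd\qquad\text{and}\qquad\Prob(\Omega^{c})\leq Ct.
\end{equation}
From now on the data are fixed in $\Omega$.

\emph{Step 3: the spectrum of $\bar{\T}$.}
In this step, expectations refer to a fresh vector $\X=R\Z$.
Let $w=\E[\varphi(\X)R^{2}]\leq4/\alpha$.
By \eqref{eq:good} and \eqref{eq:tracelow}, $\tr\bar{\T}\geq d/20$.
By the Cauchy--Schwarz inequality and \eqref{eq:moments},
\[
(\tr\bar{\T})^{2}\leq w\E[\varphi(\X)R^{2}|\Z|^{4}]\leq Cwd^{2}/\alpha,
\]
so $w\geq c\alpha$.
The variable $G=\varphi(\X)R^{2}/w$ has mean one, and $\Vert G\Vert_{4/3}\leq\Vert G\Vert_{2}\leq C\sqrt{\tau}/\alpha^{2}\leq e^{C\Lambda}$.
We apply Lemma~\ref{lem:reweight} to $\T=\bar{\T}/w=\E[G\Z\Z^{\top}]$.
Part (ii) and \eqref{eq:stein} give $H(\T)\leq C\Lambda^{2}$ and $\tr\T\leq Cd$.
The latter improves the bound on $w$ to $w\geq c$.
Part (i) shows that at most $C\Lambda$ eigenvalues of $\T$ are smaller than $c_{1}=e^{-C_{1}-1}$.

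\emph{Step 4: the spectrum of the subsample.}
Let
\[
\bB=\frac{1}{wk}\sum_{i\in\hat{J}}(\X_{i}-\hat{\mx})(\X_{i}-\hat{\mx})^{\top}
=\T+\frac1w\big(\Del-\m_{\hat{J}}\hat{\mx}^{\top}-\hat{\mx}\m_{\hat{J}}^{\top}+\hat{\mx}\hat{\mx}^{\top}\big).
\]
As $|\m_{\hat{J}}|^{2}\leq\tr\hat{\T}\leq Cwd$ and $w\geq c$, we have $\Vert\bB-\T\Vert_{F}^{2}\leq C\Gamma$.
Let $\nu_{i}$ and $\lambda_{i}$ be the ordered eigenvalues of $\bB$ and $\T$.
The Hoffman--Wielandt inequality gives $\sum_{i}(\nu_{i}-\lambda_{i})^{2}\leq C\Gamma$.
Since $\chi(\nu)\leq4\chi(\lambda)+4(\nu-\lambda)^{2}$, it follows that
\[
H(\bB)\leq C(\Lambda^{2}+\Gamma).
\]
It also follows that at most $C(\Lambda+\Gamma)$ of the $\nu_{i}$ are smaller than $c_{1}/2$.

The matrix $w\bB-\V_{\hat{J}}$ is positive semidefinite of rank at most one.
By \eqref{eq:lmin} and $w\leq4/\alpha$, all $\nu_{i}$ are therefore at least $e^{-C\Lambda}$.
Now \eqref{eq:stein} with $\eta=c_{1}/2$ yields
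\begin{equation}
\label{eq:ellB}
\ell(\bB)\leq C(\Lambda^{2}+\Lambda\Gamma).
\end{equation}
By interlacing of eigenvalues and $\lambda_{\max}(\bB)\leq2+H(\bB)$,
\begin{equation}
\label{eq:center}
\ln\frac{\det(w\bB)}{\det\V_{\hat{J}}}
\leq\ln\frac{w\lambda_{\max}(\bB)}{\lambda_{\min}(\V_{\hat{J}})}
\leq C(\Lambda^{2}+\Gamma).
\end{equation}

\emph{Step 5: comparison with all subsets.}
For every set $J$ of $k$ indices,
\[
d\det(\hat{\Sig}^{-1}\V_{J})^{1/d}\leq\tr(\hat{\Sig}^{-1}\V_{J})
\leq\frac1k\sum_{i\in J}Q_{i}\leq\frac1k\sum_{i\in\hat{J}}Q_{i}=w\tr(\hat{\Sig}^{-1}\bB).
\]
Put $\bN=\hat{\Sig}^{-1}-\Id$.
Using $\ln y\leq y-1$, we obtain
\begin{align*}
-d\ln\eff(\hat{J})
&\leq\tr(\hat{\Sig}^{-1}\bB)-d-\ln\det(\hat{\Sig}^{-1}\bB)+\ln\frac{\det(w\bB)}{\det\V_{\hat{J}}}\\
&=\ell(\bB)+\ell(\hat{\Sig}^{-1})+\tr\big(\bN(\bB-\Id)\big)+\ln\frac{\det(w\bB)}{\det\V_{\hat{J}}}.
\end{align*}
From $\hat{\Sig}\succeq\Id/2$ we get $\ell(\hat{\Sig}^{-1})\leq2\Gamma$, $\Vert\bN\Vert_{F}^{2}\leq4\Gamma$ and $\Vert\bN\Vert_{\mathrm{op}}\leq1$.
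In an orthonormal eigenbasis of $\bB$,
\[
\tr\big(\bN(\bB-\Id)\big)=\sum_{i}N_{ii}(\nu_{i}-1)\leq\sum_{i}\big(N_{ii}^{2}+\chi(\nu_{i})\big)\leq4\Gamma+H(\bB).
\]
Together with \eqref{eq:ellB} and \eqref{eq:center}, this proves
\[
1-\eff(\hat{J})\leq-\ln\eff(\hat{J})\leq C\,\frac{\Lambda^{2}+\Lambda\Gamma}{d}\qquad\text{on }\Omega.
\]
Outside $\Omega$ the loss is at most one, and the theorem follows from \eqref{eq:gamma}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
We may assume that $\X=\Z$ is isotropic and that $L^{2}\leq d$.
Let $p$ be the power of two with $L\leq p<2L$.
By H\"older's inequality and \eqref{eq:moments},
\[
\E[|\Z|^{4}\mid A]\leq\alpha^{-1/p}\big\Vert|\Z|\big\Vert_{4p}^{4}\leq e(\sqrt{d}+CL)^{4}\leq Cd^{2}.
\]
So $\tau\leq C$ for known moments, while $\tau\leq Cn/k$ for estimated moments.
In both cases $\Lambda\leq CL$, and Theorem~\ref{thm:finite} applies.
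\end{proof}

\end{document}
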